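# A Short Proof of the Mis-clustering Bound for Fast Approximate Spectral Clustering

Claude

*Autonomous unpublished manuscript*

Technical Report
January 2027

## Abstract

Spectral clustering can be accelerated by moving each data point to a nearby representative. Yan, Huang and Jordan justified this by bounding the mis-clustering rate in terms of the second and fourth moments of the displacements. Their argument uses two Taylor expansions, a noise model and the strong law for U-statistics. We give a proof that needs none of these. Once the affinities are replaced by their square roots, degree normalization amounts to scaling each row to unit length, and the law of cosines bounds the perturbation of the Laplacian in a few lines. The resulting inequality is deterministic, holds for every sample size, and has no fourth-moment or remainder term. It therefore applies directly to the data-dependent displacements produced by k-means (KASP) and by random projection trees (RASP).

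## 1 Introduction

Spectral clustering is expensive on large data sets because it requires eigenvectors of a matrix with one row per observation. A widely used remedy, due to Yan, Huang and Jordan [14], is to quantize the data and cluster only the representative points. The main theoretical result of [14] says that little is lost in doing so: the fraction of points that change cluster is at most proportional to the distortion of the data. It is the combination of their Theorems 3 and 6, and their Theorem 10 specializes it to k-means.

Most of the work in that proof goes into the degree normalization. The inverse square root of the perturbed degree matrix is expanded in a series, which produces an affinity term and a degree term. The kernel is expanded in turn, and each of the four resulting sums is treated by a limit theorem.

In this paper we avoid that decomposition. Take the entrywise square root of the affinity matrix and scale its rows to unit length, obtaining a matrix $U$. The normalized affinity of points $i$ and $j$ is then $u_{ij}u_{ji}$. Since long vectors that are close have close directions, the Laplacian is stable. For arbitrary displacements of mean square $\delta^2$ we obtain

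$$\|\tilde L-L\|_F^2\le \frac{4\delta^2}{e\,c^2\sigma^2},$$

where $\sigma$ is the bandwidth and all degrees are at least $cn$. The same square roots control the first eigenvector, so the mis-clustering bound follows using only the gap between the second and third eigenvalues.

Apart from elementary linear algebra, the deterministic proof uses two textbook facts. Gaussian kernel matrices are positive semidefinite, and a symmetric perturbation $E$ moves each ordered eigenvalue of a symmetric matrix by at most the operator norm $\|E\|$ (Weyl's inequality [7]).

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 proves the perturbation bounds, and Section 5 applies them to KASP and RASP. Section 6 concludes.

## 2 Spectral clustering

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $n\ge3$. The affinity matrix $A=(a_{ij})$, the degree matrix $D=\mathrm{diag}(d_i)$ and the normalized Laplacian are given by

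$$a_{ij}=\exp\Big(-\frac{\|\mathbf x_i-\mathbf x_j\|^2}{2\sigma^2}\Big),\qquad d_i=\sum_j a_{ij},\qquad L=I-D^{-1/2}AD^{-1/2}.$$

The recursive Ncut algorithm [10] forms $m$ clusters by $m-1$ *splits*. To split an index set $T$, it computes the normalized Laplacian $L_T$ of the points in $T$. We regard $L_T$ as an $n\times n$ matrix by extending it as the identity outside $T$. Because $A$ is positive semidefinite with positive entries, the eigenvalues of $L_T$ satisfy

$$0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1,$$

and the extension merely appends eigenvalues equal to 1. Let $\mathbf v$ be a unit eigenvector for $\lambda_2$ supported on $T$. The two *sides* of the split are $\{i\in T:v_i>0\}$ and $\{i\in T:v_i\le0\}$. The *eigengap* is $g=\lambda_3-\lambda_2\le1$.

To each split we attach the matrix $B$ with entries

$$b_{ij}=\sqrt{a_{ij}}\quad\text{if } i,j\in T,\qquad b_{ij}=0\quad\text{otherwise}.$$

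Let $s_i$ be the Euclidean length of its $i$th row. Then $s_i^2$ is the degree of $i$ within $T$, so $\mathbf s=(s_i)$ satisfies $L_T\mathbf s=0$. The symbols $A$, $d_i$ and $L$ always refer to the full data set, while $B$, $\mathbf s$, $\mathbf v$ and $g$ refer to the split under discussion.

## 3 Related work

The result we reprove is that of [14], which builds on the two-cluster analysis of Huang, Yan, Jordan and Taft [8]. Tremblay and Loukas [12] review it. The closest later proof that we know is by Yan, Wang, Wang, Wu and Wang [15]. It replaces the U-statistics by ordinary sample averages, but keeps both expansions, the separate degree term and the fourth moment.

Other perturbation bounds are stated in terms of a worst-case error. Hunter and Strohmer [9] control all pairwise distances, El Karoui and Wu [5] control all affinities, and Ageev and Aizenbud [1] control the largest displacement for the unnormalized Laplacian. These statements do not give a bound in the mean squared displacement, which is what k-means minimizes. Estimating affinities and degrees separately is also the usual route in consistency proofs such as [13]. The argument of [14] could be made deterministic along that route, but it would still need the separate degree estimate, which is the source of its factor $c^{-4}$.

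Our ingredients are not new individually. The normalized affinity matrix appears as the entrywise geometric mean of a transition matrix and its transpose in Szegedy's work on quantum walks [11]. The estimate for normalized vectors is of Dunkl–Williams type [4]. The residual argument in Lemma 2 is that of Davis and Kahan [2], in the form given by Yu, Wang and Samworth [16]. Deng, Ling and Strohmer [3] likewise treat the component along the first eigenvector separately. Charging each sign change to the eigenvector error is standard, and is the idea of [8]. Our contribution is to combine these so that one quantity, $\|\tilde B-B\|_F$, controls both the Laplacian and its first eigenvector.

## 4 Perturbation analysis

Let $\tilde{\mathbf x}_i=\mathbf x_i+\epsilon_i$, where the $\epsilon_i$ are arbitrary vectors, and put

$$\delta^2=\frac1n\sum_{i=1}^n\|\epsilon_i\|^2.$$

A tilde marks any quantity computed from the perturbed data.

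As in [14], the two runs of the algorithm are compared split by split. Suppose the original run splits $T$ and the perturbed run splits $\tilde T$. At the first split both are $\{1,\dots,n\}$. Choose the sign of $\tilde{\mathbf v}$ so that its angle $\theta$ with $\mathbf v$ is at most $\pi/2$. Sides of the same sign are *matched*, and later splits are applied to matched sets. Since $\|\tilde{\mathbf v}-\mathbf v\|^2=2(1-\cos\theta)$, we have

$$\sin^2\theta\le\|\tilde{\mathbf v}-\mathbf v\|^2\le2\sin^2\theta.\tag{1}$$

Let $E=\tilde L_{\tilde T}-L_T$, and let $F$ be the set of points of $T\cap\tilde T$ that are sent to unmatched sides. The *mis-clustering rate* $\rho$ is the fraction of points whose two final clusters are unmatched. Each such point belongs to $F$ at the first split where the runs treat it differently, so

$$n\rho\le\sum_{\text{splits}}|F|.\tag{2}$$

### 4.1 Mis-clustering and the second eigenvector

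A component of $\mathbf v$ near zero can change sign at almost no cost, so a separation hypothesis is needed. Call a split *$\gamma$-separated*, for $\gamma>0$, if

$$\gamma\,|F|\le|T|\,\|\tilde{\mathbf v}-\mathbf v\|^2.\tag{3}$$

The analysis in [14] adopts the assumptions of [8] on the components of $\mathbf v$ and $\tilde{\mathbf v}$. It uses them only through (3) with $\gamma=1$, which it quotes from [8]. Taking (3) as the hypothesis therefore covers every case treated in [14]. So that our results can be used independently of [8], we also derive (3) from two explicit conditions. We do not claim that they are equivalent to the assumptions of [8].

**Lemma 1.** *(a) If $v_i^2\ge\gamma/|T|$ for all $i\in T$, then the split is $\gamma$-separated, whatever the perturbation.*

*(b) Suppose that both matched pairs of sides $(S,\tilde S)$ satisfy*

$$\sum_{i\in S\cap\tilde S}v_i^2\le\frac{|S\cap\tilde S|}{|S|}\sum_{i\in S}v_i^2,\qquad \sum_{i\in S\cap\tilde S}\tilde v_i^2\le\frac{|S\cap\tilde S|}{|\tilde S|}\sum_{i\in\tilde S}\tilde v_i^2.$$

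*Then the split is $1$-separated.*

Part (a) holds because $v_i\tilde v_i\le0$ on $F$, so that $(\tilde v_i-v_i)^2\ge v_i^2$ there. Part (b) is proved in the Appendix. Its hypothesis says that the points which leave a side are no closer to zero, in mean square, than those which stay. This holds, for example, when each eigenvector is constant on each of its sides.

We next bound the angle $\theta$.

**Lemma 2.** *At any split with $g>0$, setting $w=\max(\|\mathbf s\|^2,\|\tilde{\mathbf s}\|^2)$, we have*

$$\sin^2\theta\le\frac{\|\tilde B-B\|_F^2}{w}+\frac{4\|E\|^2}{g^2}.$$

*Proof.* Let $\alpha_1,\dots,\alpha_n$ be the coordinates of $\tilde{\mathbf v}$ in an orthonormal eigenbasis of $L_T$ that begins with $\mathbf s/\|\mathbf s\|$ and $\mathbf v$. Then $\sin^2\theta=\alpha_1^2+\sum_{j\ge3}\alpha_j^2$.

By Weyl's inequality, the vector

$$(L_T-\lambda_2I)\tilde{\mathbf v}=(\tilde\lambda_2-\lambda_2)\tilde{\mathbf v}-E\tilde{\mathbf v}$$

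has length at most $2\|E\|$. Its coordinates are $(\lambda_j-\lambda_2)\alpha_j$, so $g^2\sum_{j\ge3}\alpha_j^2\le4\|E\|^2$.

Since $\tilde{\mathbf v}\perp\tilde{\mathbf s}$, the number $|\alpha_1|$ is at most the sine of the angle between $\mathbf s$ and $\tilde{\mathbf s}$, which is at most $\|\tilde{\mathbf s}-\mathbf s\|/\sqrt w$. Finally, $\|\tilde{\mathbf s}-\mathbf s\|\le\|\tilde B-B\|_F$ by the triangle inequality in each row. □

### 4.2 Perturbation of the Laplacian

We now come to the central estimate. The function $t\mapsto e^{-t^2/4\sigma^2}$ has Lipschitz constant $1/(\sigma\sqrt{2e})$, and the distance between points $i$ and $j$ changes by at most $\|\epsilon_i-\epsilon_j\|$. Hence, for every index set $T$,

$$\sum_{i,j\in T}\big(\sqrt{\tilde a_{ij}}-\sqrt{a_{ij}}\big)^2\le\frac1{2e\sigma^2}\sum_{i,j\in T}\|\epsilon_i-\epsilon_j\|^2\le\frac{|T|\,n\,\delta^2}{e\sigma^2}.\tag{4}$$

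The last step uses $\sum_{i,j\in T}\|\epsilon_i-\epsilon_j\|^2=2|T|\sum_{i\in T}\|\epsilon_i\|^2-2\|\sum_{i\in T}\epsilon_i\|^2$.

**Theorem 3.** *If $d_i,\tilde d_i\ge cn$ for all $i$, where $c>0$, then*

$$\|\tilde L-L\|_F^2\le\frac{4\delta^2}{e\,c^2\sigma^2}.$$

*Proof.* Take $T=\tilde T=\{1,\dots,n\}$ and let $u_{ij}=b_{ij}/s_i$. The rows $\mathbf u_i$ of $U$ are unit vectors, its entries lie in $[0,(cn)^{-1/2}]$, and $(I-L)_{ij}=u_{ij}u_{ji}$. The same holds with tildes. The law of cosines, applied to the $i$th rows of $B$ and $\tilde B$, gives

$$\|\tilde{\mathbf b}_i-\mathbf b_i\|^2=(\tilde s_i-s_i)^2+s_i\tilde s_i\|\tilde{\mathbf u}_i-\mathbf u_i\|^2\ge cn\,\|\tilde{\mathbf u}_i-\mathbf u_i\|^2.$$

Since $\tilde u_{ij}\tilde u_{ji}-u_{ij}u_{ji}=(\tilde u_{ij}-u_{ij})\tilde u_{ji}+u_{ij}(\tilde u_{ji}-u_{ji})$, it follows that

$$\|\tilde L-L\|_F\le\frac2{\sqrt{cn}}\|\tilde U-U\|_F\le\frac2{cn}\|\tilde B-B\|_F.$$

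Now apply (4). □

### 4.3 The end-to-end bound

The three numbered assumptions below are those of [14, Theorem 3], where $\gamma=1$. For $m=2$ the third holds automatically with $\kappa=1$.

**Theorem 4.** *Let $d_i,\tilde d_i\ge cn$ for all $i$. Assume that every split 1) is $\gamma$-separated, 2) has eigengap at least $g_0>0$, and 3) satisfies $\|E\|_F^2\le\kappa\|\tilde L-L\|_F^2$, where $\kappa\ge1$. Then*

$$\rho\le K\delta^2,\qquad K=\frac{25\,(m-1)\,\kappa}{\gamma\,g_0^2\,c^2\sigma^2}.$$

*Proof.* Put $\eta=\delta^2/(ec^2\sigma^2)$ and fix a split. Theorem 3 and assumption 3 give $\|E\|^2\le4\kappa\eta$. We claim that

$$\frac{\|\tilde B-B\|_F^2}{w}\le\frac{n}{|T|}\,\eta+4\|E\|^2.\tag{5}$$

Given this, (3), (1), Lemma 2 and $g_0\le1$ yield

$$\gamma|F|\le2|T|\sin^2\theta\le2n\Big(\eta+\frac{8\|E\|^2}{g_0^2}\Big)\le\frac{66\,n\kappa\eta}{g_0^2}.$$

Summing over the $m-1$ splits in (2) proves the theorem, as $66/e<25$.

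At the first split, (5) is immediate from (4) and $w\ge cn^2\ge c^2n^2$. This completes the proof for $m=2$. At a later split $T$ and $\tilde T$ may differ, and we divide the entries of $\tilde B-B$ into two groups.

*Both indices in $T\cap\tilde T$.* The Cauchy–Schwarz inequality for the positive semidefinite matrix $A$ gives

$$(cn|T|)^2\le(\mathbf 1_T^{\top}A\mathbf 1)^2\le(\mathbf 1_T^{\top}A\mathbf 1_T)(\mathbf 1^{\top}A\mathbf 1)\le\|\mathbf s\|^2n^2.$$

So $w\ge c^2|T|^2$, and by (4) these entries contribute at most $n\eta/|T|$ to the left side of (5).

*All other entries.* Here use $(\tilde b_{ij}-b_{ij})^2\le b_{ij}^2+\tilde b_{ij}^2$. The terms $b_{ij}^2$ sum to at most $2\sum_{i\notin\tilde T}s_i^2$. For $i\notin\tilde T$ we have $s_i=(E\mathbf s)_i$, because $L_T\mathbf s=0$ and $\tilde L_{\tilde T}$ is the identity outside $\tilde T$. These terms therefore sum to at most $2\|E\|^2w$. By symmetry, so do the terms $\tilde b_{ij}^2$. This proves (5). □

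The probabilistic statement of [14] now follows by estimating one sample mean.

**Corollary 5.** *Suppose that, as $n\to\infty$, $\min_i d_i/n>c_0$ with probability tending to one and $\max_i|\tilde d_i/d_i-1|\to0$ in probability. Let the $\epsilon_i$ be i.i.d. from a fixed distribution of bounded support, possibly rescaled with $n$, and write $\sigma_\epsilon^{(r)}=\mathbb E\|\epsilon_1\|^r$. Then, with probability tending to one,*

$$\|\tilde L-L\|_F^2\le\frac{12}{c_0^2\sigma^2}\,\sigma_\epsilon^{(2)},$$

*and, whenever assumptions 1–3 of Theorem 4 hold,*

$$\rho\le\frac{200\,(m-1)\,\kappa}{\gamma\,g_0^2\,c_0^2\sigma^2}\,\sigma_\epsilon^{(2)}.$$

*Proof.* With probability tending to one, the degree condition holds with $c=c_0/2$. By Chebyshev's inequality,

$$\mathbb P\big(\delta^2>\sigma_\epsilon^{(2)}+t\big)\le\frac{\sigma_\epsilon^{(4)}}{nt^2}.\tag{6}$$

The case $\sigma_\epsilon^{(2)}=0$ is trivial. Otherwise take $t=\sigma_\epsilon^{(2)}$, which makes the right side $O(1/n)$, and apply Theorems 3 and 4. □

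The first inequality is [14, Theorem 6], with the coefficient of the fourth moment equal to zero. The second is the bound obtained there by combining that theorem with [14, Theorem 3]. The constants in [14] also depend on $c_0$ and $\sigma$, as its appendix shows.

**Remarks.** i) The corollary does not use the mixture model, the symmetry of the noise, or its independence from the data. If the noise distribution varies arbitrarily with $n$ on a bounded set, (6) gives the same bounds up to an additive $o_p(1)$.

ii) For bounded noise, the assumption on $\tilde d_i/d_i$ can be dropped at the price of a larger constant. If $\|\epsilon_i\|\le R$, then $\|\tilde{\mathbf x}_i-\tilde{\mathbf x}_j\|^2\le2\|\mathbf x_i-\mathbf x_j\|^2+8R^2$, so $\tilde a_{ij}\ge e^{-4R^2/\sigma^2}a_{ij}^2$. Since $\sum_ja_{ij}^2\ge d_i^2/n$, we may take $c=c_0^2e^{-4R^2/\sigma^2}$.

iii) The proof in [14] passes through the intermediate inequality $\rho\le m\kappa\|\tilde L-L\|_F^2/g_0^2$, with higher-order terms ignored. The general eigenvector bound invoked for it requires $\lambda_2$ to be separated from $\lambda_1$ as well as from $\lambda_3$. If $g_0$ is a lower bound for both gaps, then $(L_T-\tilde\lambda_2I)\tilde{\mathbf v}=-E\tilde{\mathbf v}$ and Weyl's inequality give $\sin\theta\le\|E\|/(g_0-\|E\|)$ for $\|E\|<g_0$. As $\|\tilde{\mathbf v}-\mathbf v\|^2=\sin^2\theta+O(\sin^4\theta)$, the intermediate inequality then follows from (2) and (3) with $\gamma=1$. We neither use nor claim it for the one-sided gap. Theorem 4 itself needs only $\lambda_3-\lambda_2$, which matters because $\lambda_2-\lambda_1$ is small when the clusters are well separated.

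## 5 Application to KASP and RASP

Both algorithms take $\tilde{\mathbf x}_i$ to be the representative of $\mathbf x_i$. As in the analysis of [14, Section 7.1], each representative is counted with its multiplicity. The displacements are then functions of the whole sample, and [14] only remarks that its proof extends to this case. Theorem 4 applies as it stands, with $\delta^2$ the empirical quantization error.

### 5.1 KASP

To express $\delta^2$ in terms of the number $k$ of representatives we use Zador's theorem, as does [14]. In the form given in [6, Theorem 6.2] (see also [17]), it states that if $\mathbf x$ has a density $f$ on $\mathbb R^d$ and a finite moment of some order greater than two, then

$$\lim_{k\to\infty}k^{2/d}\inf_{|Y|\le k}\mathbb E\min_{\mathbf y\in Y}\|\mathbf x-\mathbf y\|^2=b_{2,d}\,\|f\|_{d/(d+2)}\in(0,\infty).$$

Here $b_{2,d}$ depends only on $d$, and $\|f\|_p=(\int f^p)^{1/p}$. The moment condition follows from the degree assumption of [14], as we check in the Appendix.

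**Theorem 6.** *Let the data be i.i.d. from such a density, and let the representatives minimize the k-means objective. Let $H$ be the event that the hypotheses of Theorem 4 hold with given constants $c,\gamma,g_0,\kappa$, and set*

$$r_k=2K\,b_{2,d}\,\|f\|_{d/(d+2)}\,k^{-2/d}.$$

*For all sufficiently large $k$, we have $\mathbb E[\rho\,\mathbf 1_H]\le r_k$ for every $n$, and $\mathbb P(H\cap\{\rho>r_k\})\to0$ as $n\to\infty$.*

*Proof.* For large $k$, Zador's theorem provides a nonrandom set $Y$ of at most $k$ points whose expected distortion is less than $r_k/K$. By optimality of the representatives,

$$\delta^2\le\frac1n\sum_{i=1}^n\min_{\mathbf y\in Y}\|\mathbf x_i-\mathbf y\|^2.$$

On $H$ we have $\rho\le K\delta^2$. Taking expectations gives the first claim, and the law of large numbers gives the second. □

This is [14, Theorem 10] without the term $O(k^{-4/d})$. That theorem is printed as an equality, but its derivation gives an upper bound, and we read it as one. If k-means is solved only to within a factor $\beta$ of the optimum, the same proof gives $\beta r_k$.

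### 5.2 RASP

For a random projection tree, $\delta^2$ is the mean squared distance from a point to the centroid of its leaf. The inequality $\rho\le K\delta^2$ holds for every realization of the tree that satisfies the hypotheses of Theorem 4. Any bound on the quantization error of the tree, in expectation or in probability, thus transfers to $\rho$ on that event.

## 6 Conclusion

We have reproved the mis-clustering bound of Yan, Huang and Jordan by working with the square roots of the affinities. The matrix expansion, the kernel expansion and the U-statistic limits are replaced by a Lipschitz bound for the kernel and the law of cosines. The shorter argument also gives more. It holds for finite samples and arbitrary displacements, removes the fourth moment, and improves the dependence on the degree bound from $c^{-4}$ to $c^{-2}$. The proof of Theorem 3 uses only that the square root of the kernel is bounded and Lipschitz, so it extends, with a different constant, to other symmetric kernels with those properties.

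## References

[1] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

[3] S. Deng, S. Ling, and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780, 2020.

[4] C. F. Dunkl and K. S. Williams. A simple norm inequality. *American Mathematical Monthly*, 71:53–54, 1964.

[5] N. El Karoui and H.-T. Wu. Connection graph Laplacian methods can be made robust to noise. arXiv:1405.6231, 2014.

[6] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, 2000.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

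[8] L. Huang, D. Yan, M. I. Jordan, and N. Taft. Spectral clustering with perturbed data. In *Advances in Neural Information Processing Systems*, 2008.

[9] B. Hunter and T. Strohmer. Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements. arXiv:1011.0997, 2010.

[10] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22:888–905, 2000.

[11] M. Szegedy. Quantum speed-up of Markov chain based algorithms. In *IEEE Symposium on Foundations of Computer Science*, 2004.

[12] N. Tremblay and A. Loukas. Approximating spectral clustering via sampling: a review. arXiv:1901.10204, 2019.

[13] U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 36:555–586, 2008.

[14] D. Yan, L. Huang, and M. I. Jordan. Fast approximate spectral clustering. Technical Report UCB/EECS-2009-45, University of California, Berkeley, 2009.

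[15] D. Yan, Y. Wang, J. Wang, G. Wu, and H. Wang. Fast communication-efficient spectral clustering over distributed data. arXiv:1905.01596, 2019.

[16] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.

[17] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 1982.

## 7 Appendix

The two arguments below verify hypotheses. Neither is used in the proof of Theorem 3 or Theorem 4.

### 7.1 Proof of Lemma 1(b)

Let $q=|F|$, fix a matched pair $(S,\tilde S)$, and let $p=|S\cap\tilde S|$. Every point of $F$ lies in exactly one of $S$ and $\tilde S$. Hence $|S||\tilde S|\ge p(p+q)$ and $p+q\le|T|$, which together give $p^2/(|S||\tilde S|)\le1-q/|T|$. By Cauchy–Schwarz and the hypothesis,

$$\sum_{i\in S\cap\tilde S}v_i\tilde v_i\le\sqrt{1-\frac q{|T|}}\;\Big(\sum_{i\in S}v_i^2\Big)^{1/2}\Big(\sum_{i\in\tilde S}\tilde v_i^2\Big)^{1/2}.$$

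Outside the two intersections $S\cap\tilde S$, every product $v_i\tilde v_i$ is at most zero. Adding the inequalities for the two pairs and applying Cauchy–Schwarz again gives $0\le\cos\theta\le\sqrt{1-q/|T|}$. Thus $q\le|T|\sin^2\theta$, and (1) finishes the proof. □

### 7.2 The moment condition in Section 5.1

Let the data be i.i.d. from a fixed distribution, with $\min_id_i/n>c_0$ with probability tending to one. We show that the support is bounded, so that all moments are finite.

Choose a ball of probability greater than $1-c_0/2$. With probability tending to one, fewer than $c_0n/2$ sample points lie outside it. Suppose the support is unbounded. Then, again with probability tending to one, some sample point is so far from the ball that its affinity to every point of the ball is below $c_0/2$. That point has degree less than $c_0n$, a contradiction. □
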